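\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Binary compressed sensing matrices of general row size: A short proof via the least prime factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary matrices of small coherence are useful in Compressed Sensing because they can be applied without multiplications. Naidu, Jampana and Sastry proved that, for every $m>1$ other than a prime or the square of a prime, there is a binary $m\times M$ sensing matrix with coherence $\mu=\sqrt{M}/m$. Their proof rests on MacNeish's existence theorem for Euler Squares. The present work gives a self-contained proof in a few lines. When the column weight is the least prime factor of $m$, a single linear congruence defines the matrix and a single subtraction determines its coherence. No finite fields, composition of designs or case distinctions are needed. The same subtraction over a product of fields recovers the other column weights of the Euler Square construction. A short recursion raises the column size to $c(m\mu)^2$ with $1<c<2$ for every admissible $m$.
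\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing, Coherence, RIP, Binary sensing matrices, Linear congruences.
\end{IEEEkeywords}

\section{Introduction}
In Compressed Sensing (CS), a sparse vector is reconstructed from a small number of linear measurements. Reconstruction is guaranteed when the measurement matrix has sufficiently small coherence, or satisfies the Restricted Isometry Property (RIP) with a sufficiently small constant. Many deterministic binary matrices with these properties come from a finite field, which restricts their row sizes.

R. R. Naidu, P. Jampana and C. S. Sastry \cite[Theorem 5]{NJS} have removed most of this restriction. For each $m>1$ not of the form $p$ or $p^2$ with $p$ prime, they obtain a binary $m\times M$ matrix of coherence $\sqrt{M}/m$. They write $m=nk$, distinguishing two cases, and convert an Euler Square of index $n,k$ into an $nk\times n^2$ matrix. The existence of the square is quoted from H. F. MacNeish \cite{MacNeish}, who treats prime power orders first and then composes them.

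The observation behind the present work is that this machinery becomes unnecessary when $k$ is the \emph{least prime factor} of $m$. The numbers $1,\ldots,k-1$ are then invertible modulo $n$, so two lines $y=ax+b$ modulo $n$ meet at most once in the range $0\le x<k$. The resulting proof has the following advantages:
\begin{itemize}
\item One formula serves all row sizes.
\item The only tool is cancellation modulo $n$.
\end{itemize}
Lines modulo $n$ are a classical object of design theory. Our contribution is the choice of factorization that lets them prove the whole theorem.

Section \ref{sec:2} fixes notation and reviews earlier work. Section \ref{sec:3} proves the theorem and then derives the complementary results of \cite{NJS} on column weight and column size. Section \ref{sec:4} compares the proofs, and Section \ref{sec:5} concludes.

\section{Sparse recovery from linear measurements}\label{sec:2}

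\subsection{Coherence and RIP}
Let $\Phi$ be a real $m\times M$ matrix with nonzero columns $\phi_1,\ldots,\phi_M$, where $M\ge2$. Its coherence is
\[
\mu(\Phi)=\max_{i\ne j}\frac{|\langle\phi_i,\phi_j\rangle|}{\|\phi_i\|_2\|\phi_j\|_2}.
\]
The matrix has the RIP of order $s$ with constant $\delta_s$ if
\[
(1-\delta_s)\|u\|_2^2\le\|\Phi u\|_2^2\le(1+\delta_s)\|u\|_2^2
\]
whenever $u$ has at most $s$ nonzero entries.

For $k\ge2$, we call a binary matrix a \emph{$k$-packing} if each column has exactly $k$ ones and any two columns have a common $1$ in at most one row. The coherence of a $k$-packing is exactly $1/k$ as soon as some two columns overlap.

\subsection{Existing deterministic constructions}
R. DeVore \cite{DeVore} has used graphs of polynomials over $\mathbb F_q$ as columns, obtaining binary matrices with $q^2$ rows. P. Sasmal et al.\ \cite{SNSJ} have composed such matrices to reach all row sizes other than primes and products of two primes. Their argument has three cases and an induction. Later, P. Sasmal, P. Jampana and C. S. Sastry \cite{SJS} have rederived the Euler Squares needed in \cite{NJS} from linear polynomials over finite fields, following R. C. Bose \cite{Bose}, together with MacNeish's composition rule. This is the simplest earlier route to the theorem known to us.

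The matrix used below is not new. For prime $n$ it is the parity-check matrix of an array code \cite{Fan}, which has been studied as a sensing matrix by X.-J. Liu and S.-T. Xia \cite{LX} and by M. Lotfi and M. Vidyasagar \cite{LV}. For general $n$, Lemma \ref{lem:lines} is a form of the standard fact that the first $k$ rows of the multiplication table modulo $n$ are a difference matrix when $n$ has no prime factor below $k$. We refer to \cite{Handbook,Jungnickel} for difference matrices, and include the proof.

\section{Lines modulo $n$ for constructing CS matrices}\label{sec:3}

\subsection{Lines modulo $n$}
Let $n,k\ge2$, let $R=\mathbb Z/n\mathbb Z$ and let $X=\{0,1,\ldots,k-1\}$. Index the rows of an $nk\times n^2$ matrix $\Phi$ by the points $(x,y)\in X\times R$ and its columns by the pairs $(a,b)\in R^2$, and put
\begin{equation}\label{eq:phi}
\Phi_{(x,y),(a,b)}=
\begin{cases}
1&\text{if } y=ax+b \text{ in } R,\\
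0&\text{otherwise.}
\end{cases}
\end{equation}
The rows fall into $k$ blocks of size $n$, one for each $x$. Every column has exactly one $1$ in each block. For instance, $n=3$ and $k=2$ give
\[
\left(\begin{array}{ccc|ccc|ccc}
1&0&0&1&0&0&1&0&0\\
0&1&0&0&1&0&0&1&0\\
0&0&1&0&0&1&0&0&1\\ \hline
1&0&0&0&0&1&0&1&0\\
0&1&0&1&0&0&0&0&1\\
0&0&1&0&1&0&1&0&0
\end{array}\right).
\]

\subsection{Deterministic construction via the least prime factor}

\begin{lemma}\label{lem:lines}
If $n$ has no prime factor smaller than $k$, then $\Phi$ is a $k$-packing and $\mu(\Phi)=1/k$.
\end{lemma}
\begin{proof}
For distinct $x,x'\in X$ we have $0<|x-x'|<k$. Thus $x-x'$ is coprime to $n$, and so invertible in $R$.

Suppose the columns $(a,b)$ and $(a',b')$ have common ones in two rows. These rows lie in different blocks $x\ne x'$, and
\[
ax+b=a'x+b',\qquad ax'+b=a'x'+b'.
\]
Subtracting gives $(a-a')(x-x')=0$. Hence $a=a'$, and then $b=b'$. So $\Phi$ is a $k$-packing. The columns $(0,0)$ and $(1,0)$ overlap in the row $(0,0)$, so $\mu(\Phi)=1/k$.
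\end{proof}

The main theorem follows at once. We include in its statement the additional properties that the matrices of \cite{NJS} possess.

\begin{theorem}\label{thm:main}
Let $m>1$ be neither a prime nor the square of a prime. Then there is a binary $m\times M$ matrix with $M>m$ and coherence
\[
\mu=\frac{\sqrt M}{m}.
\]
It is a $k$-packing with $k=1/\mu\ge2$, and its proportion of nonzero entries is $1/\sqrt M$.
\end{theorem}
\begin{proof}
Let $k$ be the least prime factor of $m$, and put $n=m/k$. Then $n$ has no prime factor smaller than $k$. By hypothesis $n\ne1$ and $n\ne k$, so $n>k$. The matrix \eqref{eq:phi} therefore has $m$ rows and $M=n^2>m$ columns, and a proportion $1/n$ of its entries are ones. By Lemma \ref{lem:lines} it is a $k$-packing with coherence $1/k=n/m=\sqrt M/m$.
\end{proof}

\noindent{\bf Remark 1:} In a $k$-packing, no pair of rows lies in the supports of two columns. Hence $M\binom k2\le\binom m2$, the familiar packing bound \cite{Johnson}. For $m=nk$ it gives
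\begin{equation}\label{eq:bound}
M\le\frac{n(nk-1)}{k-1}<2n^2.
\end{equation}
The column size in Theorem \ref{thm:main} is thus more than half the largest possible for a $k$-packing.

\smallskip
\noindent{\bf Remark 2:} A matrix with unit columns and coherence $\mu$ has the RIP of order $s$ with $\delta_s=(s-1)\mu$ \cite{Bourgain}. Consequently every $k$-packing in this paper, divided by $\sqrt k$, has the RIP with $\delta_s=(s-1)/k$ for all $s<k+1$. This is the guarantee of \cite[Theorems 4 and 6]{NJS}.

\smallskip
\noindent{\bf Remark 3:} For packings with $M>m$, the excluded row sizes are unavoidable. If $1/k=\sqrt M/m$, then $\sqrt M$ is rational and hence an integer $n$, and $M>m$ gives $m=nk$ with $n>k\ge2$. None of $1$, $p$, $p^2$ factors in this way. The value $m=1$ is tacitly excluded in \cite{NJS} too, since it would make $\sqrt M/m>1$.

\subsection{Other column weights}
The statement of \cite[Theorem 5]{NJS} does not prescribe $k$, but for some $m$ its proof uses a larger $k$ than ours. Those values require only a change of the ring $R$. The result is the classical product-of-fields form of MacNeish's construction (compare H. B. Mann \cite{Mann}). It uses the existence of a field $\mathbb F_q$ for each prime power $q$.

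\begin{proposition}\label{prop:ring}
Let $n=q_1\cdots q_r$, where $r\ge1$ and the $q_i$ are prime powers, not necessarily coprime, with $q_i\ge k\ge2$. Then there is a $k$-packing of size $nk\times n^2$ and coherence $1/k$, in which each column has one $1$ in each of $k$ blocks of $n$ rows.
\end{proposition}
\begin{proof}
Take $R=\mathbb F_{q_1}\times\cdots\times\mathbb F_{q_r}$. Since $q_i\ge k$, there is a set $X\subseteq R$ of $k$ elements, including $0$, any two of which differ in every coordinate. Their differences are invertible in $R$. Define $\Phi$ by \eqref{eq:phi}. The second paragraph of the proof of Lemma \ref{lem:lines} now applies word for word.
\end{proof}

For $m=p^i$, the choice in \cite{NJS} is $k=p$, as in Theorem \ref{thm:main}. For other $m$, it is the least of the maximal prime powers dividing $m$. Taking the remaining ones as $q_1,\ldots,q_r$ in Proposition \ref{prop:ring} gives exactly the size, weight and coherence obtained there.

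\subsection{Column extension}
Further columns can be placed inside the row blocks. This idea is taken from \cite[Section III-C]{NJS}, and we write it as a recursion.

\begin{theorem}\label{thm:ext}
Let $k$ and $n=q_1\cdots q_r$ be as in Proposition \ref{prop:ring}. Put $n_j=q_{j+1}\cdots q_r$, so that $n_0=n$ and $n_r=1$. There is a $k$-packing with $m=nk$ rows, coherence $\mu=1/k$ and column size
\[
M=\sum_{j=0}^{r}k^jn_j^2=c\,(m\mu)^2,\qquad 1<c<2.
\]
\end{theorem}
\begin{proof}
We construct $k$-packings $A_r,\ldots,A_0$, where $A_j$ has $kn_j$ rows. Let $A_r$ be a single column of $k$ ones. Given $A_{j+1}$, note that $kn_{j+1}\le n_j$, and append zero rows to obtain a matrix $B$ with $n_j$ rows. Set
\[
A_j=\big[\;\Phi_j\quad I_k\otimes B\;\big],
\]
where $\Phi_j$ is the $kn_j\times n_j^2$ matrix of Proposition \ref{prop:ring} with its rows ordered by blocks. Both parts are $k$-packings. A column of $I_k\otimes B$ is supported in one block, in which a column of $\Phi_j$ has a single $1$. So $A_j$ is a $k$-packing.

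The column sizes satisfy $M_r=1$ and $M_j=n_j^2+kM_{j+1}$, which gives the stated sum for $A_0$. As $A_0$ contains $\Phi_0$, its coherence is $1/k$, and $m\mu=n$. Finally, $M>n^2$ because $r\ge1$, and $M<2n^2$ by \eqref{eq:bound}.
\end{proof}

\noindent{\bf Remark 4:} Theorem \ref{thm:ext} applies to every $m$ of Theorem \ref{thm:main}: take $k$ to be the least prime factor of $m$, and the $q_i$ to be the prime factors of $m/k$ with multiplicity. In that case Lemma \ref{lem:lines} already supplies all the $\Phi_j$, and no fields are needed.

\section{Comparison with existing constructions}\label{sec:4}
The proof in \cite{NJS}, even with the simplification of \cite{SJS}, has five steps:
\begin{enumerate}
\item Construct Euler Squares of prime power order.
\item Compose them to obtain other orders.
\item Lower the degree of a square.
\item Convert the square into a matrix and bound the overlaps, in three cases.
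\item Choose $n$ and $k$, in two cases.
\end{enumerate}
The proof of Theorem \ref{thm:main} omits the first three steps. It replaces the fourth by one subtraction and the fifth by one choice. The saving is clearest for $m=p^i$. There the earlier proof builds a square of order $p^{i-1}$ and degree $p^{i-1}-1$, and then keeps only $p$ of its coordinates. Arithmetic modulo $p^{i-1}$ provides $p$ suitable coordinates directly.

Let $p$ be the least prime factor of $m$. If $m$ is a power of $p$, or if $p^2\nmid m$, the two proofs yield the same $M$ and $\mu$. Otherwise Theorem \ref{thm:main} yields more columns at a larger coherence, and Proposition \ref{prop:ring} yields the parameters of \cite{NJS}. For $m=36$, for example, these are $(M,\mu)=(324,1/2)$ and $(81,1/4)$ respectively. The sizes $55\times121$ and $230\times529$ tested in \cite{NJS}, with coherences $1/5$ and $1/10$, both follow from Lemma \ref{lem:lines} alone.

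When $q_1>\cdots>q_r$ are the maximal prime powers dividing $n$, the extended column size in \cite{NJS} is $\sum_{j=0}^{r-1}k^jn_j^2$. Theorem \ref{thm:ext} exceeds this by $k^r$. For $m=p^i$, where \cite{NJS} has $c=1$, the choice in Remark 4 gives
\[
M=\sum_{j=0}^{i-1}p^{2i-2-j}=\frac{m(m-1)}{p(p-1)}.
\]
This is the number of lines in the affine space $\mathbb F_p^{\,i}$, and it attains the packing bound of Remark 1.

\section{Concluding Remarks}\label{sec:5}
The theorem of Naidu, Jampana and Sastry has been proved by splitting off the least prime factor of the row size and taking lines modulo the cofactor as columns. The proof uses only elementary divisibility and gives each entry of the matrix by one congruence. The column weights, RIP constants and extended column sizes of their Euler Square construction are recovered from the same formula.

\end{document}
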